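\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\RE}{\mathfrak{E}}
\newcommand{\hRE}{\hat{\mathfrak{E}}}
\newcommand{\crit}{\mathfrak{E}_{\mathrm{crit}}}
\newcommand{\clip}[1]{\langle #1\rangle}

\title{A Phase Transition in the Maximized Relative Entropy of Time Series and its Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The relative entropy (RlEn) method of Li, Zhang, Winter and Burnley summarizes a time series by a leave-one-out kernel statistic. Terms with a vanishing density estimate are discarded, and the bandwidth is chosen to maximize the statistic. We ask what this maximum estimates. For geometrically mixing series we show that it converges to the value of a Poisson variational formula. The limit is strictly positive for white noise, and it is neither transformation invariant nor free of the noise level. For Gaussian autoregressions it equals the relative entropy if and only if the latter is at least an explicit threshold, at which the discarded fraction of the sample jumps to zero. For an AR(1) process, lag order one and the uniform kernel, the critical coefficient is about $0.78$. We also find the exact worst-case bias for each value of the discarded fraction. As a function of that fraction, it is the smallest penalty that makes the maximization consistent.
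\end{abstract}

\section{Introduction}\label{sec:intro}

Recordings of muscle force, heart rate or brain activity often arrive as a sequence of separate segments, and one wishes to locate the segment at which the dynamics change. Li et al.\ (2024) reduce each segment to its relative entropy $\RE$, the mutual information between an observation and its $m$ predecessors, and look for change-points in the resulting numbers. They prefer $\RE$ to other summaries for two reasons. It is \textit{transformation invariant}, and for linear Gaussian models it is \textit{background noise-free}, that is, it does not depend on the innovation variance.

The number passed to the change-point detector is a kernel estimate $\hRE(h)$, whose construction combines two devices. As in Robinson (1991) and Hong and White (2005), observations at which a density estimate is not positive are discarded. As in Zeng et al.\ (2018), the bandwidth $h$ is chosen to make the leave-one-out estimate as large as possible. The limit theorem of Li et al.\ concerns nonrandom bandwidths with $nh^{m+1}\to\infty$, where $n$ is the sample size, so it does not describe this combination. We therefore ask: \textit{what does $\max_h\hRE(h)$ estimate, and does it keep the two properties?} Table~\ref{tab:properties} outlines the answer.

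\begin{table}[htbp]
\centering
\caption{Properties of the large-sample limit under two bandwidth rules. The last row refers to Gaussian autoregressions after the logistic transformation used by Li et al.}\label{tab:properties}
\begin{tabular}{lcc}
\toprule
& Maximized RlEn & Penalized RlEn\\ \midrule
Always equal to $\RE$ & No & Yes\\
Transformation invariant & No & Yes\\
Background noise-free & No & Yes\\ \bottomrule
\end{tabular}
\end{table}

\noindent\textit{1. The limit}. At bandwidths of order $n^{-1/(m+1)}$, an observation has roughly a Poisson number of neighbours. Discarding the observations with none removes the largest underestimates of the joint density, and the maximization can exploit this selection effect. We obtain the limit $\RE^*\ge\RE$ from an approximation of the whole curve $h\mapsto\hRE(h)$, valid down to $h=0$ (Theorem~\ref{thm:limit}).

\noindent\textit{2. The phase transition}. Discarding also costs the information that the discarded observations carry. For Gaussian autoregressions the cost outweighs the gain exactly when $\RE$ exceeds a threshold depending only on $m$ and the kernel (Theorem~\ref{thm:gauss}). After the logistic transformation, a change of noise level alone can produce a spurious change-point, however long the segments are (Theorem~\ref{thm:noise}).

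\noindent\textit{3. The correction}. If a fraction $p$ of the sample is discarded, the asymptotic bias is at most an explicit quantity $\Pi(p)$, and this bound is sharp for every $p$ (Theorem~\ref{thm:bias}). A continuous penalty on the discarded fraction restores consistency if and only if it dominates $\Pi$ (Theorem~\ref{thm:penalty}).

Several earlier results are close to ours. Bouzebda and Elhattab (2011), building on Einmahl and Mason (2005), proved uniform-in-bandwidth consistency of kernel entropy estimators for independent data. In their range of bandwidths the number of neighbours diverges. For a bounded number of neighbours, local Poisson approximation is a standard tool (Penrose and Yukich, 2003), and plug-in entropy estimators are known to keep a bias (Paninski, 2003). Gao et al.\ (2018) point out that for a global bandwidth of this order the bias depends on the unknown law and cannot be subtracted. Our correction needs only its least upper bound in terms of an observable quantity. Gorle and Weissman (2026) derive a Poisson bias law for a nearest-neighbour estimator on a nearly deterministic Gaussian channel. They correct it by the observed fraction of saturated neighbourhoods, which is similar in spirit to our penalty, but their correction is specific to that model and no bandwidth is selected. Finally, Schuster and Gregory (1981) and Hall (1987) showed that isolated points can make likelihood cross-validation oversmooth. Here their removal has the opposite effect. To our knowledge, the limit of the maximum, the threshold and the sharp penalty are new, even apart from the serial dependence that we allow.

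Section~\ref{sec:method} defines the estimator, its limit and the penalty. Section~\ref{sec:theory} states the general theorems, Section~\ref{sec:cases} treats Gaussian autoregressions, and Section~\ref{sec:discussion} concludes. The proofs are in the Appendix.

\section{Methodology}\label{sec:method}

Let $X_1,\dots,X_N$ be observations from a strictly stationary real process. Fix the lag order $m\ge1$, and put $d=m+1$ and $n=N-m$. The windows
\[
U_i=(X_i,\dots,X_{i+m-1}),\qquad V_i=X_{i+m},\qquad Z_i=(U_i,V_i)
\]
have densities $g$, $g_1$ and $f$, respectively. With $Z=(U,V)$ a generic window, the relative entropy is
\[
\RE=\E\,\ell(Z),\qquad \ell(Z)=\log\frac{f(Z)}{g(U)g_1(V)}.
\]
The following assumption covers the uniform, triangular, Epanechnikov and quartic kernels.

\begin{assumption}\label{as:kernel}
$K$ is a bounded symmetric probability density that vanishes outside $[-1,1]$ and is nonincreasing on $[0,1]$. There are $a_1,a_2>0$ such that $K(u)\ge a_1(1-|u|)^{a_2}$ for $|u|<1$.
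\end{assumption}

For $y\in\mathbb R^k$ write $\mathcal K_h(y)=\prod_{l=1}^kh^{-1}K(y_l/h)$. The leave-one-out estimate of $f(Z_i)$ is
\[
\hat f_i=\frac1{n-1}\sum_{j\le n,\ j\ne i}\mathcal K_h(Z_i-Z_j),
\]
and $\hat g_i$, $\hat g_{1i}$ are defined in the same way from the $U_j$ and the $V_j$. All three are positive exactly for $i$ in $S_h=\{i\le n:\hat f_i>0\}$. The estimator and its discarded fraction are
\begin{equation}\label{eq:estimator}
\hRE(h)=\frac1n\sum_{i\in S_h}\log\frac{\hat f_i}{\hat g_i\,\hat g_{1i}},\qquad \hat p(h)=1-\frac{|S_h|}{n}.
\end{equation}
Fix any $\epsilon\in(0,1/d)$. We study
\[
\hRE_{\max}=\sup_{0<h\le n^{-\epsilon}}\hRE(h),
\]
and write $\hat h$ for any bandwidth that attains the supremum to within $1/n$.\footnote{We follow the rule $\hat h=\arg\max_h\hRE(h)$ stated in Section 2 of Li et al.\ (2024). Their Algorithm 2 prints $\arg\min$, which we read as a misprint.} With $\epsilon=1/(m+13)$, the range eventually contains every bandwidth sequence admitted by their limit theorem. A larger range can only increase the maximum, so it cannot remove the upward bias found below.

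Li et al.\ first map the data to $[0,1]$ by the logistic function, and replace $K$ by a Jackknife kernel at points within $h$ of the boundary. For the autoregressions in Lemma~\ref{lem:models}, with probability tending to one there are no such points for any $h\le n^{-\epsilon}$. Their estimator then coincides with \eqref{eq:estimator}.

\subsection{The Poisson Functional}

Let $W,W_1,W_2,\dots$ be independent copies of $\prod_{l=1}^d2K(\xi_l)$, where $\xi$ is uniform on $[-1,1]^d$. Thus $\E W=1$, and $W=1$ for the uniform kernel. Let $M(\cdot)$ be an independent Poisson process of unit rate. Define
\begin{equation}\label{eq:psi}
T(\lambda)=\sum_{j=1}^{M(\lambda)}W_j,\qquad
\psi(\lambda)=\E\left[\log\frac{T(\lambda)}{\lambda};\ M(\lambda)\ge1\right],\qquad\psi(0)=0.
\end{equation}
We measure a bandwidth by $c_h=(n-1)(2h)^d$, so that a window at $z$ has about $c_hf(z)$ neighbours. Bounded values of $c_h$ occur at ordinary bandwidths: $n=500$, $m=2$ and $h=0.05$ give $c_h\approx0.5$. The population versions of \eqref{eq:estimator} will be
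\begin{equation}\label{eq:Phi}
\Phi(c)=\E\left[\psi(cf(Z))+\bigl(1-e^{-cf(Z)}\bigr)\ell(Z)\right],\qquad p(c)=\E\,e^{-cf(Z)}.
\end{equation}
Under Assumption~\ref{as:process} below, both are continuous on $[0,\infty]$, with $\Phi(0)=0$, $\Phi(\infty)=\RE$ and $p(\infty)=0$.

\subsection{Penalized Bandwidth Selection}

By Lemma~\ref{lem:psi}, the function $\omega(\lambda)=e^\lambda\psi(\lambda)-\lambda$ has a unique maximizer $\lambda_0>0$, and $\tau=\omega(\lambda_0)$ lies in $(0,1)$. For the uniform kernel and every $m$, $\lambda_0\approx0.2$ and $\tau\approx0.172$. Define
\begin{equation}\label{eq:Pi}
\Pi(p)=\begin{cases}
p\,(\tau-\log p),&0\le p\le e^{-\lambda_0},\\
\psi(-\log p),&e^{-\lambda_0}\le p\le1.
\end{cases}
\end{equation}
Given a continuous function $\pi$ on $[0,1]$ with $\pi(0)=0$, the penalized estimator is
\[
\hRE_\pi=\sup_{0<h\le n^{-\epsilon}}\bigl\{\hRE(h)-\pi(\hat p(h))\bigr\}.
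\]
The choice $\pi(p)=p(1-\log p)$ dominates $\Pi$ for every kernel and lag order. It amounts to giving each discarded observation the score $\log\hat p(h)-1$ in place of $0$.

\subsection{Algorithm}

The E step of Li et al.\ changes as follows.
\begin{enumerate}
\item Choose a grid of bandwidths in $(0,n^{-\epsilon}]$ that contains $n^{-\epsilon}$.
\item For each segment and each $h$ in the grid, compute $\hRE(h)$ and record $\hat p(h)$.
\item Summarize the segment by the largest value of $\hRE(h)-\Pi(\hat p(h))$.
\item Pass these summaries to the change-point detector.
\end{enumerate}
No additional kernel evaluations are needed.

\section{Theory}\label{sec:theory}

Hong and White (2005) and Li et al.\ (2024) expand the logarithms in \eqref{eq:estimator} around the true densities. This requires $\hat f_i/f(Z_i)$ to be near one, which fails when $c_h$ is bounded. We use the fact that the two marginal estimates, being of lower dimension, are still accurate there. The joint estimate is approximated by the compound Poisson variable in \eqref{eq:psi}, and monotonicity in $h$ makes the approximation uniform.

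Let $\beta(k)$ be the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge k}$ and the product of their laws. Let $\|\cdot\|$ be the maximum norm.

\begin{assumption}\label{as:process}
The process $\{X_t\}$ is strictly stationary, and there are $B<\infty$ and $\alpha\in(0,1]$ such that:
\begin{enumerate}
\item[(C1)] $\beta(k)\le Be^{-\alpha k}$ for all $k\ge1$;
\item[(C2)] any vector of at most $2d$ observations at distinct times has a density bounded by $B$;
\item[(C3)] $\E|X_1|^\alpha\le B$, and $\int|f(z+u)-f(z)|\,\mathrm dz\le B\|u\|^\alpha$ for all $u\in\mathbb R^d$.
\end{enumerate}
\end{assumption}

The densities need not be continuous or bounded away from zero. Lemma~\ref{lem:models} verifies the assumption for Gaussian autoregressions and for a class of nonlinear ones, with or without the logistic transformation. Assumption~\ref{as:kernel} is in force throughout.

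\begin{theorem}\label{thm:limit}
Suppose Assumption~\ref{as:process} holds. Let $\mathcal H_n\subset(0,n^{-\epsilon}]$ be a nonrandom set whose size is at most polynomial in $n$. There is $\delta>0$ such that, with probability $1-O(n^{-\delta})$,
\begin{align}
\hRE(h)&\le\Phi(c_h)+n^{-\delta}\ \text{ and }\ |\hat p(h)-p(c_h)|\le n^{-\delta}&&\text{for all }h\in(0,n^{-\epsilon}],\label{eq:upper}\\
\hRE(h)&\ge\Phi(c_h)-n^{-\delta}&&\text{for all }h\in\mathcal H_n.\label{eq:lower}
\end{align}
Moreover,
\begin{equation}\label{eq:limit}
\hRE_{\max}=\RE^*+O_p(n^{-\delta}),\qquad\text{where}\quad\RE^*=\max_{0\le c\le\infty}\Phi(c)\ge\RE,
\end{equation}
and $c_{\hat h}$ approaches the set of maximizers of $\Phi$ in $[0,\infty]$ in probability. In particular, if $\RE^*>\RE$, then $\hat h$ is of exact order $n^{-1/d}$ in probability.
\end{theorem}

The restriction to $\mathcal H_n$ in \eqref{eq:lower} is needed. For a continuous kernel, a summand of \eqref{eq:estimator} can tend to $-\infty$ as $h$ decreases to a nearest-neighbour distance. The next theorem measures the gap between $\RE^*$ and $\RE$.

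\begin{theorem}\label{thm:bias}
Among the processes satisfying Assumption~\ref{as:process}, the following hold.
\begin{enumerate}
\item[(a)] If $\RE=0$, then $\RE^*>0$.
\item[(b)] $\Phi(c)-\RE\le\Pi(p(c))$ for every $c\in[0,\infty]$.
\item[(c)] For every $p_0\in(0,1)$ there are $c\in(0,\infty)$ and a sequence of processes along which $p(c)\to p_0$ and $\Phi(c)-\RE\to\Pi(p_0)$.
\item[(d)] The supremum of $\RE^*-\RE$ over all processes is $e^{\tau-1}$.
\end{enumerate}
\end{theorem}

Thus the maximized estimator is never consistent under independence. Its worst-case bias exceeds $1/e$ for every kernel, and is about $0.44$ for the uniform kernel.

\begin{theorem}\label{thm:penalty}
Let $\pi$ be continuous on $[0,1]$ with $\pi(0)=0$. Then $\hRE_\pi\to\RE$ in probability for every process satisfying Assumption~\ref{as:process} if and only if $\pi\ge\Pi$ on $[0,1]$. For $\pi=\Pi$ and for $\pi(p)=p(1-\log p)$, the error is $O_p(n^{-\delta})$ for some $\delta>0$. This remains true if the search is restricted to any grid containing $n^{-\epsilon}$.
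\end{theorem}

Theorem~\ref{thm:limit} is proved in Appendix~\ref{app:limit}, and Theorems~\ref{thm:bias} and~\ref{thm:penalty} in Appendix~\ref{app:bias}. Theorem~\ref{thm:limit} also shows that restricting the search to $h\ge h_n$, with $nh_n^d\to\infty$, restores consistency. Such a cutoff is a further tuning parameter, and its effect depends on the scale of the data. The penalty involves no such choice.

\section{Case Study}\label{sec:cases}

\subsection{Case 1: Linear time series.}

Let $R$ be chi-squared with $d$ degrees of freedom. For $s>0$ and $x\ge0$, define
\begin{gather*}
A(s)=\E\,\psi(se^{-R/2}),\qquad P(s)=\E\exp(-se^{-R/2}),\\
\Lambda(x)=\sup_{s>0}\{A(s)+x(1-P(s))\},\qquad\crit=\sup_{s>0}\frac{A(s)}{P(s)}.
\end{gather*}
These objects depend only on $m$ and $K$.

\begin{theorem}\label{thm:gauss}
We have $0<\crit\le1$, and $\Lambda$ is convex and strictly increasing. For every stationary Gaussian autoregression, of any order, $\RE^*=\Lambda(\RE)$. Furthermore:
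\begin{enumerate}
\item[(a)] $\hRE_{\max}$ is consistent for $\RE$ if and only if $\RE\ge\crit$.
\item[(b)] If $\RE>\crit$, then $n\hat h^d\to\infty$ and $\hat p(\hat h)\to0$ in probability.
\item[(c)] If $\RE<\crit$, then $\hat h$ is of exact order $n^{-1/d}$ and $\hat p(\hat h)\ge p_1-o_p(1)$, where $p_1>0$ depends only on $m$ and $K$.
\end{enumerate}
\end{theorem}

Since $p_1$ does not depend on $\RE$, the discarded fraction is discontinuous at the threshold. For $m=1$ and the uniform kernel, $e^{-R/2}$ is uniform on $(0,1)$, and
\[
\psi(\lambda)=e^{-\lambda}\sum_{k\ge1}\frac{\lambda^k}{k!}\log\frac k\lambda,\qquad
\crit=\max_{s>0}\frac{\int_0^s\psi(\lambda)\,\mathrm d\lambda}{1-e^{-s}}\approx0.469.
\]
An AR(1) process with coefficient $\phi$ has $\RE=-\frac12\log(1-\phi^2)$, so the threshold is at $|\phi|\approx0.78$. White noise has limit $\Lambda(0)\approx0.296$, which is the true relative entropy at $|\phi|\approx0.67$. Table~\ref{tab:ar} gives further values. They are numerical evaluations of the formulas above, and no proof relies on them.

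\begin{table}[htbp]
\centering
\caption{Limits for the Gaussian AR(1) process, with $m=1$ and the uniform kernel.}\label{tab:ar}
\begin{tabular}{lccccc}
\toprule
$|\phi|$&0&0.5&0.7&threshold&0.9\\ \midrule
True value $\RE$&0&0.14&0.34&0.47&0.83\\
Limit $\RE^*$&0.30&0.34&0.41&0.47&0.83\\
Discarded fraction&0.71&0.67&0.60&jumps from 0.54 to 0&0\\ \bottomrule
\end{tabular}
\end{table}

Because $\Lambda$ is strictly increasing, the bias does not move the change-points of the limiting sequence for untransformed linear Gaussian segments. This protection is lost in the next case.

\subsection{Case 2: Logistic-transformed time series.}

Let $\{Y_t\}$ be a centred stationary Gaussian autoregression with unit innovation variance, and let $X_t=1/(1+e^{-\sigma Y_t})$. This is the input to the RlEn method at noise level $\sigma$. The relative entropy $\RE$ does not depend on $\sigma$. Write $\RE^*(\sigma)$ for the limit \eqref{eq:limit}.

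\begin{theorem}\label{thm:noise}
The function $\RE^*(\sigma)$ is continuous on $(0,\infty)$, and
\[
\lim_{\sigma\to0}\RE^*(\sigma)=\Lambda(\RE),\qquad\limsup_{\sigma\to\infty}\RE^*(\sigma)\le\RE+\sqrt{\RE/2}.
\]
In particular, for white noise $\RE^*(\sigma)$ takes every value in $(0,\Lambda(0))$.
\end{theorem}

Hence two groups of white-noise segments with different variances can show a jump in $\hRE_{\max}$ that persists as $n\to\infty$. A real change can also be hidden. Take any autoregression with $0<\RE+\sqrt{\RE/2}<\Lambda(0)$, at a large noise level. By the theorem, white noise of a suitable variance has the same limit, and white noise of small variance has a larger one. With the penalty, the limits are the true relative entropies in all these situations. Theorems~\ref{thm:gauss} and~\ref{thm:noise} are proved in Appendix~\ref{app:gauss}.

\section{Discussion}\label{sec:discussion}

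The maximized RlEn statistic estimates $\max_c\Phi(c)$, which can be strictly larger than the relative entropy. For Gaussian autoregressions we have determined exactly when the two agree. For general processes we have found the least penalty on the discarded fraction that removes the difference. In the Gaussian case the problem is confined to weak and moderate dependence. The values that Li et al.\ report for muscle contractions are around $4$, far above the Gaussian threshold, so our results do not contradict those findings.

Some questions remain. We have not optimized $\delta$, studied the fluctuations of $\hRE_{\max}$, or examined finite samples by simulation. The lag order is fixed and the bandwidths are at most $n^{-\epsilon}$. Signed boundary kernels are covered only when, as in Lemma~\ref{lem:models}, the data stay away from the boundary.

\appendix

\section{Properties of the Poisson Function}\label{app:psi}

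By Assumption~\ref{as:kernel}, $W$ is bounded and almost surely positive, and $\log W$ has exponentially decaying tails. For $x\in[0,1]$ put
\[
\chi(x)=x\,\omega(-\log x)=\psi(-\log x)+x\log x,\qquad\bar\chi(x)=\Pi(x)+x\log x,
\]
with $\chi(0)=0$. Thus $\bar\chi(x)=\tau x$ for $x\le e^{-\lambda_0}$, and $\bar\chi(x)=\chi(x)$ otherwise.

\begin{lemma}\label{lem:psi}
\begin{enumerate}
\item[(a)] $\psi$ is smooth on $(0,\infty)$, $\psi(\lambda)\le e^{-\lambda}$, and $\psi(\lambda)=\lambda\log(1/\lambda)+O(\lambda)$ as $\lambda\to0$.
\item[(b)] $\lambda\psi(\lambda)\to-\E W^2/2$ as $\lambda\to\infty$.
\item[(c)] $\omega$ has a unique maximizer $\lambda_0>0$, and $0<\tau\le1-\lambda_0$. The function $\bar\chi$ is concave, and $\chi(x)\le\bar\chi(x)\le\tau x$ on $[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\mu_k=\E\log(W_1+\dots+W_k)$, so that $\mu_1\le\mu_k\le\log k$. Then
\begin{equation}\label{eq:series}
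e^\lambda\psi(\lambda)=\sum_{k\ge1}\mu_k\frac{\lambda^k}{k!}-(e^\lambda-1)\log\lambda,
\end{equation}
which gives smoothness and the expansion at $0$. Let $y=1-e^{-\lambda}$. Given $M(\lambda)\ge1$, the mean of $T(\lambda)/\lambda$ is $1/y$. By Jensen's inequality, $\psi(\lambda)\le y\log(1/y)\le1-y$.

(b) Let $\lambda\ge1$, $\kappa=\E W^2$ and $\Delta=T(\lambda)/\lambda-1$. Then $\E\Delta=0$, $\E\Delta^2=\kappa/\lambda$ and $\E\Delta^4=O(\lambda^{-2})$. Since $\E e^{-tT(\lambda)}\le\exp(-\lambda t+\lambda\kappa t^2/2)$ for $t>0$, Chernoff's bound gives $\Prob(\Delta<-1/2)\le e^{-\lambda/(8\kappa)}$. On this event, $|\log(1+\Delta)|\le\log\lambda+|\log W_1|$ whenever $M(\lambda)\ge1$. By the Cauchy--Schwarz inequality, the event contributes an exponentially small amount to $\psi(\lambda)$, $\E\Delta$ and $\E\Delta^2$. On its complement, $|\log(1+\Delta)-\Delta+\Delta^2/2|\le|\Delta|^3$. Hence $\psi(\lambda)=-\kappa/(2\lambda)+O(\lambda^{-3/2})$.

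(c) By (a), $\omega(0)=0$, $\omega$ is positive near $0$, and $\omega(\lambda)\le1-\lambda$. So a maximizer $\lambda_0>0$ exists, and $0<\tau\le1-\lambda_0$. Differentiating \eqref{eq:series} gives
\begin{align*}
\omega''(\lambda)-\omega'(\lambda)
&=1+\sum_{k\ge0}(\mu_{k+2}-\mu_{k+1})\frac{\lambda^k}{k!}-\frac{e^\lambda+1}{\lambda}+\frac{e^\lambda-1}{\lambda^2}\\
&=1-\frac1\lambda+\sum_{k\ge0}\Bigl(\mu_{k+2}-\mu_{k+1}-\frac1{k+2}\Bigr)\frac{\lambda^k}{k!}.
\end{align*}
The coefficients of the last series are nonnegative, since $-\log(1-t)\ge t$ and exchangeability give
\[
\mu_{k+2}-\mu_{k+1}=-\E\log\Bigl(1-\frac{W_{k+2}}{W_1+\dots+W_{k+2}}\Bigr)\ge\frac1{k+2}.
\]
Hence $\omega''-\omega'$ is strictly increasing. It is nonpositive at any maximizer $\lambda_0$, so it is negative on $(0,\lambda_0)$. There $e^{-\lambda}\omega'(\lambda)$ decreases strictly to $0$, so $\omega'>0$. No smaller maximizer exists, which proves uniqueness.

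For $x=e^{-\lambda}$ we have $\chi'(x)=\omega(\lambda)-\omega'(\lambda)$ and $\chi''(x)=(\omega''(\lambda)-\omega'(\lambda))/x$. Thus $\chi$ is concave on $[e^{-\lambda_0},1]$, and its tangent at $e^{-\lambda_0}$ is the line $\tau x$. So $\bar\chi$ is concave. The inequalities follow from $\omega\le\tau$.
\end{proof}

\section{Limit of the Maximized Relative Entropy}\label{app:limit}

We take $n$ large. Constants $C$ and $\delta$ may change between occurrences, but do not depend on $n$, $h$ or the indices of the windows. A quantity is \textit{negligible} if it is at most $Cn^{-\delta}$ for some $\delta>0$. Put $b=\lceil\log^2n\rceil$. Multiplying by a power of $b$ preserves negligibility. In this appendix, $(Y_i,\varphi,\hat\varphi_i,k)$ stands for any of $(Z_i,f,\hat f_i,d)$, $(U_i,g,\hat g_i,m)$ and $(V_i,g_1,\hat g_{1i},1)$. We use three elementary facts.

\textit{Decoupling.} Consider at most $n$ successive groups of windows whose index ranges are separated by more than $b$. By induction from the definition of $\beta$, their joint law is within total variation distance $n\beta(b-m)$ of the product of their laws; see also Yu (1994). By (C1), $\beta(b-m)$ decays faster than any power of $n$.

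\textit{Close pairs.} For $j\ne i$, the window $Y_j$ contains $\min(k,|i-j|)$ observations that are not in $Y_i$. By (C2), for a set $\mathcal G$ of volume $|\mathcal G|$,
\begin{equation}\label{eq:pair}
\Prob(Y_i\in\mathcal G,\ \|Y_j-Y_i\|\le h)\le B|\mathcal G|(2h)^{\min(k,|i-j|)}.
\end{equation}

\textit{Small densities.} By (C3), $\Prob(\varphi(Y_i)<t)\le t(2r)^k+Cr^{-\alpha}$ for every $r>0$. Taking $r=t^{-1/(d+\alpha)}$ gives
\begin{equation}\label{eq:tail}
\Prob(\varphi(Y_i)<t)\le Ct^{\alpha/(d+\alpha)},\qquad0<t\le1.
\end{equation}
As the densities are bounded, $\ell(Z)$ has exponentially decaying tails. By Lemma~\ref{lem:psi}, $\psi$ is continuous and $|\psi(\lambda)|\le C\min(\sqrt\lambda,1/\lambda)$. It follows that $\Phi$ and $p$ are continuous, and that
\begin{equation}\label{eq:ends}
|\Phi(c)|+1-p(c)\le C\sqrt c\quad(c\le1),\qquad|\Phi(c)-\RE|+p(c)\le Cc^{-\delta}\quad(c\ge1).
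\end{equation}
For the second bound, split the expectations according to whether $f(Z)<c^{-1/2}$, and use \eqref{eq:tail} and the Cauchy--Schwarz inequality.

\begin{lemma}\label{lem:dense}
For every $\gamma>0$, the quantity $\E\min\{1,\sup_h|\hat\varphi_i/\varphi(Y_i)-1|\}$ is negligible, where the supremum is over $h\le n^{-\epsilon}$ with $nh^k\ge n^\gamma$.
\end{lemma}

\begin{proof}
First fix $h$. Let $\eta=\min(\gamma,\epsilon)/4$ and $\mathcal G=\{\varphi\ge n^{-\eta}\}$, so that $|\mathcal G|\le n^\eta$. By \eqref{eq:tail}, $\Prob(Y_i\notin\mathcal G)$ is negligible. By \eqref{eq:pair}, the probability that $Y_i\in\mathcal G$ and some $j$ with $0<|j-i|\le b$ contributes to $\hat\varphi_i$ is at most $Cbn^\eta h$, which is negligible. We may therefore replace $\hat\varphi_i$ by $\tilde\varphi(Y_i)$, where
\[
\tilde\varphi(y)=\frac1{n-1}\sum_{|j-i|>b}\mathcal K_h(y-Y_j).
\]
At a cost of $3\beta(b-m)$ in total variation, we may take $Y_i$ independent of $\tilde\varphi$.

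The mean of $\tilde\varphi$ is $(1+O(b/n))\,\mathcal K_h*\varphi$. The $L^1$ distance from $\mathcal K_h*\varphi$ to $\varphi$ is at most $Bh^\alpha$, because (C3) passes to marginals. Each summand $\mathcal K_h(y-Y_j)$ is at most $Ch^{-k}\le Cn$ and has mean at most $B$, so its variance is at most $Ch^{-k}$. Covariances at lags above $b$ are at most $Cn^2\beta(b-m)$. Hence $\operatorname{Var}\tilde\varphi(y)\le Cb/(nh^k)$, and
\[
\int_{\mathcal G}\E\Bigl|\frac{\tilde\varphi(y)}{\varphi(y)}-1\Bigr|\varphi(y)\,\mathrm dy\le C\bigl(b^{1/2}n^{\eta-\gamma/2}+h^\alpha+b/n\bigr).
\]
This gives a bound $Cn^{-\delta}$ for each fixed $h$.

Cover the range of $h$ by a grid of $O(n^{\delta/2}\log n)$ points with successive ratios at most $1+n^{-\delta/2}$. The sum of the bounds over the grid is negligible. Since $h^k\hat\varphi_i$ is nondecreasing in $h$, the value of $\hat\varphi_i$ between two grid points is bounded below and above by its values at those points, up to factors $1+O(n^{-\delta/2})$. The lemma follows.
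\end{proof}

From now on let $\gamma=\alpha/(8d)$, and put
\[
T_i=c_h\hat f_i=\sum_{j\ne i}\prod_{l=0}^m2K\Bigl(\frac{X_{i+l}-X_{j+l}}h\Bigr).
\]
This is nondecreasing in $h$. Below, the process $T(\cdot)$ of \eqref{eq:psi} is independent of $Z$. The next proof combines Bernstein's blocks with the Poisson approximation argument of Le Cam (1960).

\begin{lemma}\label{lem:sparse}
If $c_h\le n^\gamma$ and $|i-i'|>b$, then the law of $((Z_i,T_i),(Z_{i'},T_{i'}))$ is at negligible total variation distance from that of two independent copies of $(Z,T(c_hf(Z)))$.
\end{lemma}

\begin{proof}
Let $L=\lceil n^{1/(2d)}\rceil$. We have $nh^d\le n^\gamma$ and $h\le n^{-7/(8d)}$, so the quantities
\begin{equation}\label{eq:errors}
n^{2\gamma}b/L,\qquad n^\gamma Lh,\qquad n^\gamma h^\alpha
\end{equation}
are negligible.

\textit{Step 1: blocks.} Divide $\{1,\dots,n\}$ into blocks of length $L$ separated by gaps of length $b$. Keep the complete blocks at distance more than $b$ from both $i$ and $i'$, and let $\mathcal J$ be their union. Then $n-|\mathcal J|\le Cnb/L$. Apply \eqref{eq:pair} with $\mathcal G=\{f\ge n^{-\gamma}\}$. The probability that an index outside $\mathcal J$ contributes to $T_i$ or $T_{i'}$ is at most
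\[
2\Prob(Z\notin\mathcal G)+Cn^\gamma\bigl(h+nh^db/L\bigr),
\]
which is negligible. We drop these indices. By decoupling, we may take $Z_i$, $Z_{i'}$ and the kept blocks to be independent.

\textit{Step 2: Poisson approximation.} Condition on $Z_i=z$ and $Z_{i'}=z'$, and let $Q,Q'$ be the cubes of radius $h$ around them. The cubes meet with probability at most $B(4h)^d$, so we may assume that they are disjoint. Let $\Xi$ be the point process of the windows of one block that fall in $Q\cup Q'$. Its mean measure $\nu$ has density $Lf$ there, and total mass $|\nu|\le CLh^d$. Two distinct windows involve at least $d+1$ observations, so (C2) gives $\E[|\Xi|(|\Xi|-1)]\le CL^2h^{d+1}$.

Consider the signed measure that gives mass $1-|\nu|$ to the empty configuration and $\nu(\mathrm dx)$ to the singleton $\{x\}$. The law of any point process $\Xi$ with mean measure $\nu$ differs from it by mass $\E[|\Xi|-1;|\Xi|\ge2]$ on the empty configuration, $\E[|\Xi|;|\Xi|\ge2]$ on singletons, and $\Prob(|\Xi|\ge2)$ elsewhere. The sum is at most $2\E[|\Xi|(|\Xi|-1)]$. For a Poisson process this bound is $2|\nu|^2$. Hence our $\Xi$ is within total variation distance $CL^2h^{d+1}$ of a Poisson process with mean measure $\nu$.

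There are at most $n/L$ blocks. Their superposition is therefore within $CnLh^{d+1}\le Cn^\gamma Lh$ of a Poisson process with intensity $|\mathcal J|f$ on $Q\cup Q'$.

\textit{Step 3: constant intensity.} Replace this intensity by $(n-1)f(z)$ on $Q$ and by $(n-1)f(z')$ on $Q'$. The cost in total variation is at most the $L^1$ distance between the intensities. On $Q$, this distance is at most
\[
B(n-|\mathcal J|)(2h)^d+n\int_{\|u\|\le h}|f(z+u)-f(z)|\,\mathrm du.
\]
By (C3) and $f\le B$, its mean over $z$ is at most $Cn^\gamma(b/L+h^\alpha)$. The same holds on $Q'$. After the replacement, $T_i$ and $T_{i'}$ are conditionally independent, with the laws of $T(c_hf(z))$ and $T(c_hf(z'))$. All the errors are negligible by \eqref{eq:errors}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $D_i(h)$ be the $i$th summand of \eqref{eq:estimator}, with $D_i(h)=0$ for $i\notin S_h$. Write $T_i=\sum_{j\ne i}w_jw_j'$, where $w_j$ is the product of the first $m$ kernel factors and $w_j'$ is the last. For $i\in S_h$ we have $e^{D_i(h)}=(n-1)T_i/(\sum_jw_j\sum_jw_j')$, and hence
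\begin{equation}\label{eq:ratio}
\frac{T_i}{Cn}\le e^{D_i(h)}\le n.
\end{equation}
Let $\clip{x}=\max\{-b,\min(x,b)\}$ and $\bar\RE(h)=n^{-1}\sum_i\clip{D_i(h)}$. By \eqref{eq:ratio}, $\hRE(h)\le\bar\RE(h)$. We claim that
\begin{equation}\label{eq:claim}
\E\sup_{0<h\le n^{-\epsilon}}\Bigl\{|\bar\RE(h)-\Phi(c_h)|+|\hat p(h)-p(c_h)|\Bigr\}\quad\text{is negligible.}
\end{equation}
We prove this separately on three parts of $(0,n^{-\epsilon}]$.

\textit{Range 1: $c_h\ge n^\gamma$.} Lemma~\ref{lem:dense}, with $\gamma/2$ in place of $\gamma$, applies to all three density estimates. If their relative errors are at most $1/2$, then $i\in S_h$, and $|\clip{D_i(h)}-\clip{\ell(Z_i)}|$ is at most twice the sum of these errors. Otherwise this difference is at most $2b$. Hence $\E\sup_h\hat p(h)$ and $\E\sup_h|\bar\RE(h)-n^{-1}\sum_i\clip{\ell(Z_i)}|$ are negligible. The last average has variance $O(b^3/n)$ by (C1). Its mean differs negligibly from $\RE$, as $\ell(Z)$ has exponential tails. Now apply \eqref{eq:ends}.

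\textit{Range 2: $n^{-\gamma}\le c_h\le n^\gamma$.} Here $h\le n^{-7/(8d)}$, so $nh\ge nh^m=nh^d/h\ge n^\gamma$. Thus Lemma~\ref{lem:dense} applies to $\hat g_i$ and $\hat g_{1i}$. With $\clip{\log0}=-b$, define
\[
G(h)=\frac1n\sum_{i=1}^n\Bigl\langle\log\frac{T_i}{c_h\,g(U_i)g_1(V_i)}\Bigr\rangle,\qquad
\Psi(c)=\E\Bigl\langle\log\frac{T(cf(Z))}{c\,g(U)g_1(V)}\Bigr\rangle.
\]
A discarded index contributes $0$ to $n\bar\RE(h)$ and $-b$ to $nG(h)$. For a retained index, the two contributions differ only through the marginal estimates. As in Range~1, it follows that $\E\sup_h|\bar\RE(h)-G(h)-b\hat p(h)|$ is negligible.

For fixed $h$, expand $\E(G(h)-\Psi(c_h))^2$ as a sum over pairs of indices. Pairs at distance at most $b$ contribute $O(b^3/n)$. The others contribute a negligible amount by Lemma~\ref{lem:sparse}. So $\E|G(h)-\Psi(c_h)|\le Cn^{-\delta}$, and likewise $\E|\hat p(h)-p(c_h)|\le Cn^{-\delta}$.

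The functions $G(h)+\log c_h$ and $\Psi(c_h)+\log c_h$ are nondecreasing in $h$, because $\clip{x-y}+y$ is nondecreasing in both $x$ and $y$. The second function is continuous by bounded convergence, and its total increase on this range is $O(b)$. Choose $O(bn^{\delta/2})$ grid points between which it increases by at most $n^{-\delta/2}$. By monotonicity, $\sup_h|G(h)-\Psi(c_h)|$ exceeds the maximum over the grid by at most $n^{-\delta/2}$. Its expectation is therefore negligible. The same argument applies to the nonincreasing functions $\hat p(h)$ and $p(c_h)$.

Finally, with $\lambda=cf(Z)$,
\[
\Psi(c)+b\,p(c)=\E\Bigl[\Bigl\langle\log\frac{T(\lambda)}\lambda+\ell(Z)\Bigr\rangle;\ M(\lambda)\ge1\Bigr].
\]
Without the clipping, the right side is $\Phi(c)$. On $\{M(\lambda)\ge1\}$ we have $\log(T(\lambda)/\lambda)\ge\log W_1-\log(Bn)$, and Markov's inequality gives $\Prob(T(\lambda)/\lambda>e^t)\le e^{-t}$. Since $\log W_1$ and $\ell(Z)$ have exponential tails, clipping changes the expectation by at most $Ce^{-b/C}$. This settles Range~2.

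\textit{Range 3: $c_h\le n^{-\gamma}$.} Let $h_0$ be the right endpoint. Then $1-\hat p(h)\le1-\hat p(h_0)$, whose mean is negligible by Range~2 and \eqref{eq:ends}. Also $|\bar\RE(h)|\le b(1-\hat p(h))$. Together with \eqref{eq:ends}, this completes the proof of \eqref{eq:claim}.

Markov's inequality now gives \eqref{eq:upper}. For \eqref{eq:lower}, fix $h$ and suppose that $\hRE(h)\ne\bar\RE(h)$. By \eqref{eq:ratio}, $0<T_i\le Cne^{-b}$ for some $i$. Some kernel factor is then positive and at most $(Cne^{-b})^{1/d}$. By Assumption~\ref{as:kernel}, there are $s\ne t$ with $(1-\theta)h\le|X_s-X_t|\le h$, where $\theta=e^{-b/C}$. For given $s$ and $t$, this has probability at most
\[
\Prob(|X_s|>\theta^{-1/2})+4B\theta^{1/2}\le C\theta^{\alpha/2},
\]
which decays faster than any power of $n$. A union bound over $s$, $t$ and $h\in\mathcal H_n$ proves \eqref{eq:lower}.

The upper bound in \eqref{eq:limit} follows from \eqref{eq:upper}. If $\Phi$ has a maximizer $c\in(0,\infty)$, apply \eqref{eq:lower} at the bandwidth with $c_h=c$. Otherwise $\RE^*=\RE$, because $\Phi(0)=0\le\RE$, and we apply \eqref{eq:lower} and \eqref{eq:ends} at $h=n^{-\epsilon}$. This proves \eqref{eq:limit}, after decreasing $\delta$. Then \eqref{eq:upper} gives $\Phi(c_{\hat h})\to\RE^*$ in probability, and the assertion on $c_{\hat h}$ follows from continuity and compactness. If $\RE^*>\RE$, neither $0$ nor $\infty$ is a maximizer.
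\end{proof}

\section{The Sharp Bias Bound and the Minimal Penalty}\label{app:bias}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
(a) If $\RE=0$, then $\ell(Z)=0$ almost surely, so $\Phi(c)=\E\psi(cf(Z))$. This is positive for small $c>0$, since $0<f(Z)\le B$ and $\psi$ is positive near $0$.

(b) Let $0<c<\infty$, $\lambda=cf(Z)$ and $p=\E e^{-\lambda}$. Since $\chi(e^{-\lambda})=\psi(\lambda)-\lambda e^{-\lambda}$,
\[
\Phi(c)-\RE=\E\chi(e^{-\lambda})+\E\bigl[e^{-\lambda}(\lambda-\ell(Z))\bigr].
\]
The first term is at most $\bar\chi(p)$, by Lemma~\ref{lem:psi}(c) and Jensen's inequality. For the second, apply Jensen's inequality under the probability measure with density $e^{-\lambda}/p$:
\[
\E\bigl[e^{-\lambda}(\lambda-\ell(Z))\bigr]\le p\log\frac{\E e^{-\ell(Z)}}p\le-p\log p.
\]
Here we used $\E e^{-\ell(Z)}=\int_{\{f>0\}}gg_1\le1$. The two bounds add up to $\Pi(p)$. The cases $c=0$ and $c=\infty$ follow by continuity.

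(c) If $p_0\ge e^{-\lambda_0}$, take independent uniform observations on $[0,1]$ and $c=-\log p_0$. Then $p(c)=p_0$, $\RE=0$ and $\Phi(c)=\psi(c)=\Pi(p_0)$.

If $p_0<e^{-\lambda_0}$, put $a=p_0e^{\lambda_0}<1$ and $c=\lambda_0/a$. For $\theta\in(0,1)$, let the $\zeta_t$ be independent with density $a+(1-a)\theta^{-1}\mathbf 1_{[0,\theta]}$ on $[0,1)$. Consider the stationary process
\[
X_t=X_{t-m}+\zeta_t\pmod1.
\]
It interleaves $m$ independent Markov chains with uniform marginals. Each chain regenerates with probability $a$ at every step, which gives (C1). The conditional density of $X_t$ given the past is bounded, which gives (C2). The density $f$ is a finite linear combination of indicators of polytopes, which gives (C3).

Here $g=g_1=1$, so $\ell=\log f$. Moreover $f(Z)=a$ with probability $a(1-\theta)$, and $f(Z)=a+(1-a)/\theta$ otherwise. As $\theta\to0$ the second value tends to infinity. Hence $p(c)\to ae^{-\lambda_0}=p_0$ and
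\[
\Phi(c)-\RE\to a\bigl\{\psi(\lambda_0)-e^{-\lambda_0}\log a\bigr\}
=p_0\bigl\{e^{\lambda_0}\psi(\lambda_0)-\lambda_0-\log p_0\bigr\}=\Pi(p_0).
\]

(d) By (b) and (c), the supremum is $\max\Pi$. By Lemma~\ref{lem:psi}(c), $\Pi(p)\le p(\tau-\log p)\le e^{\tau-1}$. Both are equalities at $p=e^{\tau-1}$, since $e^{\tau-1}\le e^{-\lambda_0}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:penalty}]
Suppose that $\pi\ge\Pi$. By \eqref{eq:upper}, uniform continuity of $\pi$ and Theorem~\ref{thm:bias}(b), we have, uniformly in $h$,
\[
\hRE(h)-\pi(\hat p(h))\le\Phi(c_h)-\pi(p(c_h))+o_p(1)\le\RE+o_p(1).
\]
At $h=n^{-\epsilon}$ the left side tends to $\RE$ in probability, by Theorem~\ref{thm:limit}, \eqref{eq:ends} and $\pi(0)=0$. This proves consistency for any search set containing $n^{-\epsilon}$. The two named penalties are H\"older continuous; for $\Pi$ near $p=1$, use \eqref{eq:series}. For them each $o_p(1)$ is therefore $O_p(n^{-\delta})$.

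Conversely, suppose that $\pi(p_0)<\Pi(p_0)$. By continuity we may take $p_0\in(0,1)$. Theorem~\ref{thm:bias}(c) gives a process and $c\in(0,\infty)$ with $\Phi(c)-\pi(p(c))>\RE$. At the bandwidth with $c_h=c$, Theorem~\ref{thm:limit} gives $\hRE_\pi\ge\Phi(c)-\pi(p(c))-o_p(1)$. So $\hRE_\pi$ is inconsistent for this process.
\end{proof}

\section{Maximized Relative Entropy for Autoregressive Processes}\label{app:gauss}

\begin{lemma}\label{lem:models}
Let $\{Y_t\}$ be a stationary autoregression of finite order with independent, identically distributed, nondegenerate Gaussian innovations. Suppose that its regression function is either linear and stable, or bounded and Lipschitz. Then $\{Y_t\}$ and its logistic transform satisfy Assumption~\ref{as:process}. With probability tending to one, all $N$ transformed observations lie in $[n^{-\epsilon},1-n^{-\epsilon}]$.
\end{lemma}

\begin{proof}
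Stable linear autoregressions with Gaussian innovations are geometrically $\beta$-mixing (Mokkadem, 1988). In the bounded case, let $r$ be the order. The $r$-step transition density of the state vector is bounded below by a positive function that does not depend on the initial state. Doeblin's condition then gives (C1).

In both cases, the density of at most $2d$ observations at distinct times is bounded by $Ce^{-\|y\|^2/C}$, uniformly in the times. In the linear case this holds because the spectral density, and hence every eigenvalue of these covariance matrices, is bounded above and away from zero. In the bounded case, the conditional density of $Y_t$ given the past is at most $Ce^{-y^2/C}$. The density of $d$ consecutive observations is Lipschitz, and its gradient obeys a bound of the same form almost everywhere. This is immediate in the linear case. In the bounded case, differentiate the product of the $d$ transition densities and average over the initial state. Conditions (C2) and (C3) follow for $\{Y_t\}$.

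The logistic transformation preserves (C1) and multiplies densities by $\prod_l4\cosh^2(y_l/2)$. This factor, its gradient and the derivative of the inverse transformation grow at most exponentially in $\|y\|$. So the transformed densities are bounded, and the transformed $f$, extended by zero, is Lipschitz with compact support. This gives (C2) and (C3). Finally, the probability that some transformed observation lies outside $[n^{-\epsilon},1-n^{-\epsilon}]$ is at most $CNe^{-(\log n)^2/C}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
We may assume that $Z$ is centred, with covariance matrix $\Sigma$. Let $\Sigma_0$ be obtained from $\Sigma$ by setting the covariances between $U$ and $V$ to zero. The variable $R=Z^\top\Sigma^{-1}Z$ is chi-squared with $d$ degrees of freedom, $f(Z)=f(0)e^{-R/2}$, and
\[
\ell(Z)=\frac12\log\frac{|\Sigma_0|}{|\Sigma|}+\frac12\bigl(Z^\top\Sigma_0^{-1}Z-R\bigr).
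\]
By spherical symmetry of $\Sigma^{-1/2}Z$, we have $\E[ZZ^\top\mid R]=(R/d)\Sigma$. Also $\operatorname{tr}(\Sigma_0^{-1}\Sigma)=d$. So $\E[\ell(Z)\mid R]$ is constant, and therefore equals $\RE$. With $s=cf(0)$, formula \eqref{eq:Phi} becomes
\begin{equation}\label{eq:gaussPhi}
\Phi(c)=\RE+A(s)-\RE\,P(s).
\end{equation}
Hence $\RE^*=\Lambda(\RE)$, and $\RE^*=\RE$ if and only if $\RE\ge\crit$. This proves (a). By Lemma~\ref{lem:psi}(a), $A(s)>0$ for small $s$ and $A\le P$, so $0<\crit\le1$.

The function $\Lambda$ is convex, being a supremum of affine functions. For $x\ge\crit$ it equals $x$. For $x<\crit$ the supremum is attained at some $s\in(0,\infty)$, and $\Lambda(x')\ge\Lambda(x)+(x'-x)(1-P(s))$ for $x'>x$. Thus $\Lambda$ is strictly increasing.

If $\RE>\crit$, then by \eqref{eq:gaussPhi} the only maximizer of $\Phi$ is $c=\infty$. Theorem~\ref{thm:limit} gives (b).

For (c), we first show that $A(s)<0$ for all large $s$. The density of $e^{-R/2}$ on $(0,1)$ is $(\log(1/u))^{d/2-1}/\Gamma(d/2)$, so
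\[
\Gamma(d/2)\,sA(s)=\int_0^s\psi(\lambda)\bigl(\log(s/\lambda)\bigr)^{d/2-1}\,\mathrm d\lambda.
\]
By Lemma~\ref{lem:psi}(b), there is $\lambda_1$ such that $\psi<0$ on $[\lambda_1,\infty)$ and $\int_0^{\lambda_1}\psi<0$. For $s>\lambda_1$, the integral above is at most its part over $(0,\lambda_1)$. By dominated convergence, that part is $(\log s)^{d/2-1}\{\int_0^{\lambda_1}\psi+o(1)\}$. Hence $A<0$ on some interval $(s_1,\infty)$, where $s_1$ depends only on $m$ and $K$.

If $\RE<\crit$, every maximizer in \eqref{eq:gaussPhi} satisfies $A(s)>\RE\,P(s)\ge0$. It therefore has $0<s\le s_1$ and $P(s)\ge P(s_1)$. Theorem~\ref{thm:limit} gives (c) with $p_1=P(s_1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
The random variable $\ell=\ell(Z)$ is unchanged by the transformation, since the Jacobians cancel. Let $R$ be the quadratic form of the preceding proof for $(Y_1,\dots,Y_d)$. Up to a nonrandom additive term, $\log f(Z)$ equals
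\[
H_\sigma=-R/2+2\sum_{l=1}^d\log\cosh(\sigma Y_l/2).
\]
Put $F_1(t)=\psi(e^t)$ and $F_2(t)=1-\exp(-e^t)$. Absorbing the nonrandom term into $\log c$ gives
\[
\RE^*(\sigma)=\sup_{t\in\mathbb R}\E\bigl[F_1(t+H_\sigma)+F_2(t+H_\sigma)\,\ell\bigr].
\]
Both $F_1$ and $F_2$ are bounded and uniformly continuous. By dominated convergence, the expectation is continuous in $\sigma\in[0,\infty)$, uniformly in $t$. So the supremum is continuous as well, and at $\sigma=0$ it equals $\Lambda(\RE)$ by \eqref{eq:gaussPhi}.

As $\sigma\to\infty$, $H_\sigma/\sigma\to\sum_l|Y_l|$ almost surely. The limit has a continuous distribution, so the distribution functions converge uniformly. Hence $\sup_t\Prob(|t+H_\sigma|\le r)\to0$ for each fixed $r$. Since $F_1$ vanishes at $\pm\infty$, it follows that $\sup_t\E|F_1(t+H_\sigma)|\to0$. The second term is at most $\E\ell^+=\RE+\E\ell^-$, and Pinsker's inequality gives
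\[
\E\ell^-\le\E(e^{-\ell}-1)^+\le\int(gg_1-f)^+\le\sqrt{\RE/2}.
\]
This proves the bound on the upper limit. For white noise $\RE=0$, so $\RE^*(\sigma)\to0$ as $\sigma\to\infty$. The last assertion follows from the intermediate value theorem.
\end{proof}

\end{document}
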